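\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Explicit Approximations of the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to explicit factors, how well the Gaussian kernel can be
approximated on sparse data by a feature map with $B$ nonzero features per
example and {\em any} total number of features. The optimal error is the
{\em product} of the errors of Taylor features and of random Fourier features at
that budget, and it is attained in nearly linear time. Among deterministic maps
whose guarantee does not depend on the ambient dimension, Taylor features are
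themselves optimal. For SVM training with regularization $\lambda$ at arbitrary
bandwidth we find a threshold. Stochastic training on the best explicit features
costs $\lambda^{-1-o(1)}$ if the inputs have $o(\log\frac1\lambda)$ nonzeros, and
$\lambda^{-2+o(1)}$ if they have $\omega(\log\frac1\lambda)$.
\end{abstract}

\section{Introduction}

A stochastic solver for a linear SVM spends one inner product and one vector
addition on each example, so a step costs only as much as the example has nonzero
features. This makes it attractive to replace a kernel by an explicit feature
map. For the Gaussian kernel, the usual choice is the random Fourier features of
\citet{RR07}, of which about $\epsilon^{-2}$ are needed for error $\epsilon$.

\citet{CKS11} argued that such a map should be judged by its cost per example
rather than by its dimension. Their Taylor features are scaled monomials. There
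are very many of them, but on a sparse input almost all vanish. They compared the
two maps at a fixed budget of operations, and found that the winner depends on
the sparsity, the bandwidth and the accuracy. The question behind this comparison
is what the {\em best} map at a given budget can achieve.

The standard lower bounds do not answer it, because they bound the rank of the
approximate kernel. A sparse map can use different features in each region of the
input space, as binning, hashing and local expansions do, and then its rank is
unlimited. Indeed, the Gaussian kernel on the real line has no uniform
approximation of finite rank, yet $O(\log\frac1\epsilon)$ nonzero features per
point suffice.

In this paper we prove lower bounds on the number of nonzero features, and
construct maps which meet them. There are three main findings.

First, the errors of Taylor and Fourier features can be multiplied, and
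essentially no further gain is possible (Theorem~\ref{thm:main}). For example, on
the unit ball with $\log^3\frac1\epsilon$ nonzeros per input, both maps cost
$\epsilon^{-2+o(1)}$, while the optimal cost is $\epsilon^{-1+o(1)}$. The lower
bound holds for the average error over independent pairs of examples, even if the
map is designed for their distribution. In fixed dimension $d$, it shows that the
cost $\log^d\frac1\epsilon$ per point of the fast Gauss transform cannot be
improved by any feature map.

Second, the gain over Taylor features requires either randomness or a dependence
on the ambient dimension. Taylor features need neither, and they are optimal among
all maps of which this is true. Their rapid growth with the degree is the price of
that guarantee.

Third, these limits persist if we give up approximating the kernel and only ask
for a good SVM (Section~\ref{sec:svm}). With regularization $\lambda$, kernelized
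stochastic training takes about $\lambda^{-2}$ kernel evaluations. In the worst
case over bandwidths, explicit features bring the cost down to nearly
$\lambda^{-1}$ when the number of nonzeros is $o(\log\frac1\lambda)$, and give no
polynomial saving when it is $\omega(\log\frac1\lambda)$. This is a theoretical
counterpart of the finding of \citet{CKS11} that their features help on data with
at most a few dozen nonzeros per example.

{\bf Related Work}
Our first construction is assembled from known ideas. \citet{KK12} keep the
constant and linear terms of a kernel exactly and randomize the rest. We sketch
the remainder with the convolutions of \citet{PP13}, applied recursively as in
\citet{Ahle20}. At large radius we use the Fastfood map of \citet{LSS13}, for
which \citet{MSW26} recently proved radius-free concentration. Our second
construction is related to the fast Gauss transform \citep{GS91}, and starts from
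the same integral identity as the local features of \citet{Zhang26}. Its cost
depends on the number of nonzeros instead of the dimension.

The closest tight result that we know of is due to \citet{Chen26}. They combine
exact low-degree moments with a coreset for the remainder, and determine the
{\em memory} needed to stream exponential kernel sums in polylogarithmic
dimension. \citet{MSW26} show that about $\epsilon^{-2}$ output coordinates are
necessary on unbounded data, and \citet{AP21} study the rank of kernel
approximations on sparse vectors. \citet{KMS20} bound from below the dimension
and the norm needed for learning, and \citet{CMS15} bound the number of entries of
a black-box Gram matrix which must be read. These results do not limit the cost
per example of a sparse map. Among our tools, the use of hypercontractivity for
functions of small support goes back to \citet{KKL88}, the use of moment
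inequalities to bound dimension in norms weaker than $L^2$ appears in
\citet{Mal24}, and Ramsey arguments for data structures go back to \citet{Yao81}.

\section{Feature Budgets and Approximations}\label{sec:prelim}

We rescale the data so that $K(x,x')=e^{-\|x-x'\|^2/2}$, and take inputs from
\[
\X=\{x\in\R^d:\ \|x\|_0\le s,\ \|x\|^2\le\rho\},\qquad 1\le s\le d,\quad 0<\rho\le\infty,
\]
where $\|\cdot\|_0$ counts nonzeros. For data of radius $R$ and bandwidth
$\sigma$, we have $\rho=R^2/\sigma^2$.

A {\em feature map} is a measurable, possibly random, map
$\phi=(\phi_1,\phi_2,\dots)$ from $\X$ to finitely supported real sequences, with
$\sup_x\E\|\phi(x)\|^2<\infty$. We write
$\tilde K(x,x')=\inner{\phi(x),\phi(x')}$. The map has {\em budget} $B\ge1$ if
$\E\|\phi(x)\|_0\le B$ for all $x$, and its {\em error} is
\[
\sup_{x,x'\in\X}\Big(\E\big(\tilde K(x,x')-K(x,x')\big)^2\Big)^{1/2}.
\]
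For a deterministic map this is the uniform error. Any map whose output can be
written down in $B$ operations has budget $B$, so our lower bounds apply however
the features are computed. Our upper bounds also count operations, with unit cost
for arithmetic, elementary functions, the error function, and lookups in
precomputed random tables. Throughout, $C$ denotes a sufficiently large absolute
constant.

The Taylor features are $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, one for each
multi-index $\alpha$. Together they represent $K$ exactly. For an integer
$k\ge1$, set
\[
N_k=\binom{s+k}{k},\qquad t_k=\Pr[\mathrm{Poisson}(\rho)\ge k],\qquad u=u_k=\min\{1,\rho/k\},
\]
with $N_0=1$, and $t_k=1$ if $\rho=\infty$. The Taylor features of degree less
than $k$ have budget $N_{k-1}$, and take constant time each. Their error is $t_k$,
since Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{j\ge k}\frac{(\|x\|\|x'\|)^j}{j!}\le t_k,
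\end{equation}
with equality if $\|x\|^2=\|x'\|^2=\rho$. From
$\Pr[\mathrm{Poisson}(ku)=k]\le t_k\le\min\{1,\rho^k/k!\}$ we also get
\begin{equation}\label{eq:tk}
e^{-k}u^k\le t_k\le e^ku^k .
\end{equation}
Thus at a budget $N_{k-1}\le B<N_k$, Taylor features have error $t_k$, while
Fourier features have error $O(1/\sqrt B)$.

\begin{theorem}\label{thm:main}
The following hold for all $d\ge s\ge1$, all $\rho$ and all $k\ge1$.
\begin{enumerate}
\item[(a)] For every integer $B\ge N_{k-1}$ there is a feature map with budget
$56B$ and error at most $t_k/\sqrt B$, computable in
$(B+s)\,\mathrm{poly}(k,\log B)$ operations.
\item[(b)] Every feature map with budget $B\le C^{-\min\{k,s\}}N_k$ has error at
least $C^{-k}\,t_k/\sqrt B$.
\item[(c)] If $d$ is large enough in terms of $s$, $k$ and $\rho$, then every
deterministic feature map with budget $B\le C^{-\min\{k,s\}}N_k$ has error at
least $C^{-k}\,t_k$.
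\end{enumerate}
\end{theorem}

For budgets polynomial in $s$, the degree $k$ is bounded, and the theorem is tight
up to constant factors. More generally, $C^{\min\{k,s\}}=N_k^{o(1)}$ whenever
$k/s$ tends to $0$ or to $\infty$. The factor $C^{-k}$ in the error cannot be
removed, because for fixed $s$ it is achieved even when $t_k=1$:

\begin{theorem}\label{thm:local}
Let $\rho=\infty$ and $L=\ln\frac1\epsilon\ge s$. There is a deterministic feature
map $\phi$ with budget $(CL/s)^s$ and error at most $\epsilon$, computable in
$(CL/s)^s+\mathrm{poly}(L)$ operations. Moreover, $\|\phi(x)\|\le1$ and
$\|\phi(x)-\Psi(x)\|\le\epsilon/2$, where $\Psi$ satisfies
$\inner{\Psi(x),\Psi(x')}=K(x,x')$.
\end{theorem}

\paragraph{The Optimal Cost}
Let $B^*(\epsilon)$ be the infimum of the budgets at which error $\epsilon$ is
possible.

\begin{corollary}\label{cor:cost}
Let $L=\ln\frac1\epsilon$. If $s\le L\le\rho$, then
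$(L/(Cs))^s\le B^*(\epsilon)\le(CL/s)^s$. If $\rho\ge1$ and $s/L\to\infty$ as
$\epsilon\to0$, then
\[
B^*(\epsilon)=\Big(\frac1\epsilon\Big)^{\frac{2a}{a+2b}+o(1)},\qquad
a=\ln\frac sL,\quad b=\max\Big\{0,\ln\frac L\rho\Big\}.
\]
\end{corollary}

\begin{proof}
In the first claim, the upper bound is Theorem~\ref{thm:local}. For the lower
bound, take $k=\lfloor cL\rfloor$ for a small constant $c$. If $k<s$, it follows
from $B^*\ge1$. Otherwise $u=1$ and $(cL/s)^s\le N_k\le4^k$. By
Theorem~\ref{thm:main}(b), a budget of at most $C^{-s}N_k$ then forces error at
least $(2eC)^{-k}>\epsilon$.

In the second claim, suppose first that $a\le\sqrt L$. Fix $\theta>0$ and take
$k=\lceil2\theta L/(a+2b)\rceil$. Then $k=o(L)$, so $k\ln(L/k)=o(L)$, and
\[
\ln N_k=ka+o(L),\qquad \ln(1/t_k)=kb+o(L).
\]
Hence $t_k/\sqrt{N_k}=\epsilon^{\theta+o(1)}$ and $C^k=\epsilon^{-o(1)}$. Apply
part (a) with $B=N_k$ for $\theta>1$, and part (b) with $B=C^{-k}N_k$ for
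$\theta<1$, and let $\theta\to1$. If $a>\sqrt L$, the claimed exponent is
$2-o(1)$, since $b\le\ln L$. The upper bound is then part (a) with $k=1$, and the
lower bound follows by decreasing $s$ to $\lfloor Le^{\sqrt L}\rfloor$.
\end{proof}

For instance, let $\rho=1$ and $s=L^c$ with $c>1$. The exponent of $1/\epsilon$ is
$2$ for Fourier features and $c-1$ for Taylor features. The optimal exponent is
$2(c-1)/(c+1)$, whose reciprocal is the sum of the other two reciprocals.

\section{Sketched and Local Features}\label{sec:upper}

We first prove Theorem~\ref{thm:main}(a). The plan is to keep the low-degree
Taylor features and to sketch the others. The discarded features have squared norm
at most $t_k$, and the error of a sketch is proportional to the squared norm of
what it compresses.

A CountSketch $S$ \citep{CCF02} multiplies each coordinate by an independent
random sign and adds it to an independent uniform bucket, out of $m$. Then
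$\inner{Sx,Sx'}$ has mean $\inner{x,x'}$ and variance at most
$2\|x\|^2\|x'\|^2/m$. For two independent sketches, unit vectors $z,z',x,x'$, and
cyclic convolution $*$,
\begin{equation}\label{eq:ts}
\inner{Sz*S'x,\ Sz'*S'x'}\quad\text{has mean }\inner{z,z'}\inner{x,x'}
\text{ and variance at most }8/m.
\end{equation}
Indeed, its deviation is a sum over $(a,i)\ne(a',i')$ of $z_az'_{a'}x_ix'_{i'}$,
times a monomial in the signs, times the indicator of a collision of probability
$1/m$. Distinct monomials are orthogonal. The terms with $a\ne a'$ and $i\ne i'$
share monomials in groups of four, and contribute at most $4/m$. The terms with
$a=a'$ add up to $\inner{z,z'}$ times the deviation of a single CountSketch, and
contribute at most $2/m$. The same holds for the terms with $i=i'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose first that $\rho\le k$, and let $\ell=2k+\lceil\log_2(3\sqrt B)\rceil$.
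Since $t_{j+1}\le\frac{\rho}{j+1}t_j\le t_j/2$ for $j\ge2k$, dropping all degrees
$j\ge\ell$ causes error at most $t_\ell\le t_k/(3\sqrt B)$.

Using independent sketches with $m=144\ell B$ buckets, define
\[
z_0(x)=(1,0,\dots,0),\qquad z_j(x)=S_jz_{j-1}(x)*S'_jx .
\]
Let $x,x'$ be unit vectors. Applying \eqref{eq:ts} conditionally on the earlier
sketches gives $\E\|z_j(x)\|^4\le(1+8/m)^j$. It also shows that
$\inner{z_j(x),z_j(x')}$ has mean $\inner{x,x'}^j$, and that its variance grows at
step $j$ by at most $\frac8m(1+8/m)^{j-1}$. For $j\le\ell$, the variance is
therefore at most $(1+8/m)^\ell-1\le1/(9B)$.

Now let $v(x)=e^{-\|x\|^2/2}\big(z_j(x)/\sqrt{j!}\big)_{k\le j<\ell}$. By
homogeneity, Minkowski's inequality and \eqref{eq:tail}, the inner product
$\inner{v(x),v(x')}$ estimates the terms of degrees $k,\dots,\ell-1$ with error at
most $t_k/(3\sqrt B)$. In particular, $\E\|v(x)\|^4\le(4t_k/3)^2$. A final
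CountSketch of $v(x)$ into $32B$ buckets thus adds error at most
$t_k/(3\sqrt B)$. We output this sketch together with the Taylor features of
degree less than $k$. The budget is $33B$, and the work is dominated by $2\ell$
sketches and $\ell$ convolutions of length $m$.

Suppose now that $\rho>k$. Then $t_k\ge1/2$, because $k$ is a median of
$\mathrm{Poisson}(k)$. Let $m\in[14B,28B)$ be a power of two, and set
$V=\sqrt m\,HGH\Xi S$. Here $S$ is a CountSketch, $H$ is the orthogonal
Walsh--Hadamard matrix, and $G$ and $\Xi$ are diagonal, with independent standard
Gaussian and sign entries respectively. The features are $m^{-1/2}\cos(Vx)_i$ and
$m^{-1/2}\sin(Vx)_i$, so that $\tilde K(x,x')=\frac1m\sum_i\cos(V\Delta)_i$ for
$\Delta=x-x'$, which we may assume is nonzero.

Condition on $z=H\Xi S\Delta$, and let $r=\|z\|^2=\|S\Delta\|^2$. The conditional
mean of $\tilde K$ is $e^{-r/2}$, and the conditional variance vanishes if $r=0$.
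Otherwise the $(V\Delta)_i$ are jointly Gaussian with variance $r$ and
correlations $c_{i\oplus i'}$, where $c=\sqrt m\,H(z_j^2)_j/r$. The covariance of
two of the cosines is
\[
e^{-r}\big(\cosh(rc_{i\oplus i'})-1\big)\le c_{i\oplus i'}^2\,e^{-r}(\cosh r-1)\le c_{i\oplus i'}^2/2 .
\]
The conditional variance is thus at most $\|c\|^2/(2m)=\|z\|_4^4/(2r^2)$, whose
mean over $\Xi$ is at most $3/(2m)$. Finally, with $r_0=\|\Delta\|^2$, convexity
gives $|e^{-r/2}-e^{-r_0/2}|\le|r-r_0|/r_0$, which has mean square at most $2/m$.
The squared error is at most $7/(2m)\le1/(4B)\le t_k^2/B$.
\end{proof}

For Theorem~\ref{thm:local}, we build an exact representation with only a few
large coordinates at each input, and discard the rest.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The functions $g_t(z)=(2/\pi)^{1/4}e^{-(z-t)^2}$ satisfy
$\inner{g_t,g_{t'}}=e^{-(t-t')^2/2}$ in $L^2(\R)$. Put $q=s/L\le1$ and
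$h=q^{-1/2}$. Cut $\R$ into intervals of length $2h$ centered at the points $2hm$,
$m\in\mathbb Z$. The normalized Legendre polynomials of these intervals form an
orthonormal basis of $L^2(\R)$. Let $a(t)=(a_{m,n}(t))$ be the coefficients of
$g_t$, where $n$ is the degree.

On the complex disc $|z-2hm|\le2h$ we have $|g_t(z)|\le e^{12h^2-(2hm-t)^2/2}$.
Subtracting from $g_t$ its Taylor polynomial of degree $n-1$ at $2hm$ does not
change $a_{m,n}(t)$. Cauchy's estimates therefore give
\begin{equation}\label{eq:coef}
|a_{m,n}(t)|\le\sqrt{2h}\,2^{1-n}e^{12h^2-(2hm-t)^2/2}\le2^{-n}e^{14h^2-(2hm-t)^2/2}.
\end{equation}
Since $qh^2=1$, we obtain
\[
\sum_{m,n}|a_{m,n}(t)|^q\le\frac{e^{14}}{1-2^{-q}}\sum_me^{-(2m-t/h)^2/2}\le\frac{6e^{14}}q .
\]
To make zero coordinates free, set
$\psi(t)=\big(e^{-t^2/2},\ a(t)-e^{-t^2/2}a(0)\big)$. Expanding shows that
$\inner{\psi(t),\psi(t')}=e^{-(t-t')^2/2}$. Furthermore $\psi(0)=(1,0,0,\dots)$,
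and $\sum_j|\psi_j(t)|^q\le A:=13e^{14}/q$. Hence
$\Psi(x)=\psi(x_1)\otimes\dots\otimes\psi(x_d)$ represents $K$ exactly, and
$\sum_J|\Psi_J(x)|^q\le A^s$ on $\X$.

Let $\phi(x)$ keep the coordinates of $\Psi(x)$ of magnitude at least
$\theta=\epsilon^2A^{-s}/4$. Then
$\|\phi(x)-\Psi(x)\|^2\le\theta^{2-q}A^s\le\epsilon^2/4$, so the error is at most
$\epsilon$. The number of coordinates kept is at most
\[
A^s\theta^{-q}\le4\,(e^2A^qA)^s\le(CL/s)^s,
\]
because $A^q$ is bounded by an absolute constant.

It remains to list these coordinates. As $\ln(1/\theta)=O(L)$, \eqref{eq:coef}
leaves $\mathrm{poly}(L)$ candidate entries in each $\psi(x_i)$. They are obtained
from integrals of a polynomial times a Gaussian over an interval, which are
evaluated by integration by parts. Sort them by magnitude, and form products over
the nonzero $x_i$ depth first, stopping when a product falls below $\theta$. All
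entries have magnitude at most $1$, so nothing is missed. At most
$A^i\theta^{-q}$ products survive at depth $i$, and these bounds sum
geometrically.
\end{proof}

\section{Theoretical Comparison with Arbitrary Features}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). A feature which is rarely active cannot be
close to a low-degree polynomial. The high-degree parts of different features
cannot cancel in $\tilde K$, since each contributes a positive semidefinite term.
As $K$ itself is small in high degrees, rarely active features can contribute
little.

We will choose a distribution $\mu$ on $\X$ which depends only on $s,k,\rho$ and
$B$. Norms of functions are those of $L^2(\mu)$. We identify kernels with their
integral operators, so that $\|\cdot\|_\HS$ is the norm of $L^2(\mu\times\mu)$.
Let $\nu_j=\mu\{\phi_j\ne0\}$. If the map has error $\epsilon$, Markov's
inequality lets us fix an outcome of its randomness with
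$\sum_j\|\phi_j\|^2<\infty$ and
\[
\sum_j\nu_j\le B':=3B,\qquad \eta:=\|\tilde K-K\|_\HS\le\sqrt3\,\epsilon .
\]
These averages are all that we use, so the bound also covers maps fitted to $\mu$.
By \eqref{eq:tk}, it suffices to show that $\eta\ge(cu)^k/\sqrt B$ for an absolute
constant $c>0$.

For any orthogonal projection $Q$ we have
$\|Q\tilde KQ\|_\HS^2=\sum_{i,j}\inner{Q\phi_i,Q\phi_j}^2\ge\sum_j\|Q\phi_j\|^4$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:nocancel}
\sum_j\sqrt{\nu_j}\,\|Q\phi_j\|^2\le\sqrt{B'}\,\|Q\tilde KQ\|_\HS .
\end{equation}

\paragraph{Many Nonzeros}
Suppose that $k\le s$. For an integer $n$ with $2k\le n\le s$, put
$\beta=ku/n\le1/2$. Let $\mu_n$ be the distribution of $\sqrt\beta\,z$, padded
with zeros, for uniform $z\in\{\pm1\}^n$. On its support,
$K=\prod_ie^{-\beta}(\cosh\beta+z_iz_i'\sinh\beta)$. The parities
$\chi_A=\prod_{i\in A}z_i$ are therefore eigenfunctions, with eigenvalue
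$\kappa_j=(e^{-\beta}\cosh\beta)^n\tanh^j\beta$ for $|A|=j$. Since
$\tanh\beta\ge0.9\beta$,
\begin{equation}\label{eq:kappa}
\kappa_k\ge e^{-k}(0.9\beta)^k\ge\Big(\frac{ku}{4n}\Big)^k .
\end{equation}
Let $P$, $P_{\le k}$ and $Q$ project onto the parities of degree exactly $k$, at
most $k$, and at least $k$, and let $D=\binom nk$. For $j\ge k$, consecutive terms
of the sequence $\binom nj\kappa_j^2$ have ratio at most $n\beta^2/k\le1/2$. Hence
$\|QKQ\|_\HS\le\sqrt{2D}\,\kappa_k$.

The hypercontractive inequality \citep[Theorem 9.21]{OD14} states that
$\|g\|_q\le(q-1)^{k/2}\|g\|_2$ for $q\ge2$ and every $g$ of degree at most $k$ on
$\{\pm1\}^n$. By duality and H\"older's inequality, if $f$ has support of measure
$\nu$, then
\begin{equation}\label{eq:hyper}
\|P_{\le k}f\|\le(q-1)^{k/2}\|f\|_{q/(q-1)}\le(q-1)^{k/2}\nu^{1/2-1/q}\|f\| .
\end{equation}
Taking $q=4$ gives $\|P_{\le k}f\|^2\le3^k\sqrt\nu\,\|f\|^2$. We deduce that
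\begin{equation}\label{eq:leak}
\|Pf\|^2\le2\cdot3^k\sqrt\nu\,\|Qf\|^2 .
\end{equation}
Indeed, if $3^k\sqrt\nu\le1/2$ then $\|f\|^2\le2\|Qf\|^2$, and otherwise
\eqref{eq:leak} follows from $\|Pf\|\le\|Qf\|$.

Take $\mu=\mu_n$ for the least $n$ with $D\ge64\cdot9^kB'$. We have $n\le s$ by the
assumption on $B$, since $N_k\le(2e)^k\binom sk$. We have $n>2k$ since
$\binom{2k}k\le4^k$, and so minimality gives $D\le128\cdot9^kB'$. Now combine
\eqref{eq:nocancel} and \eqref{eq:leak}:
\[
D\kappa_k-\sqrt D\,\eta\ \le\ \mathrm{tr}(P\tilde KP)=\sum_j\|P\phi_j\|^2
\ \le\ 2\cdot3^k\sqrt{B'}\,\|Q\tilde KQ\|_\HS
\ \le\ \frac{\sqrt D}4\big(\eta+\sqrt{2D}\,\kappa_k\big).
\]
Rearranging gives $\eta\ge\sqrt D\,\kappa_k/2$. By \eqref{eq:kappa},
$D\kappa_k\ge(u/4)^k$, and hence $\eta\ge(u/12)^k/(24\sqrt{B'})$, as required.

\paragraph{Few Nonzeros}
Suppose that $k>s$. Here hypercontractivity would lose more than the entire
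budget. We use instead the Remez inequality of \citet{BG73}: if a polynomial of
degree at most $\ell$ is bounded by $1$ in absolute value on a convex body in
$\R^s$, outside a subset of relative volume $\nu<1$, then it is bounded on the
whole body by $T_\ell\big(\frac{1+\nu^{1/s}}{1-\nu^{1/s}}\big)$, where $T_\ell$ is
the Chebyshev polynomial. For $\nu=2^{-s}$, this is $T_\ell(3)\le6^\ell$.

Let $\mu$ be uniform on $[-a,a]^s$, where $a^2=ku/s$. Put
$F(x,x')=e^{\inner{x,x'}}$ and $f_j=e^{\|x\|^2/2}\phi_j$, and let $\tilde F$ be the
kernel of the features $f_j$. Then $\|\tilde F-F\|_\HS\le e^k\eta$. Set
$\ell=800k$. Let $P$ now project onto the polynomials of degree at most $\ell$,
and let $Q=I-P$. We have
\begin{equation}\label{eq:Ftail}
\|QFQ\|_\HS\le\sum_{j>\ell}\frac{(ku)^j}{j!}\le\Big(\frac{eku}\ell\Big)^\ell\le\Big(\frac e{800}\Big)^\ell u^k .
\end{equation}

Let $m=\lfloor k/s\rfloor$ and $n=(m+1)^s$, so that $(k/s)^s\le n\le2^k$. We claim
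that the $n$th largest eigenvalue of $PFP$ is at least $\gamma=(u/36)^k$. This
operator dominates the kernel of the $n$ features $x^\alpha/\sqrt{\alpha!}$ with
$\alpha\in\{0,\dots,m\}^s$. Their Gram matrix is the $s$th tensor power of that of
the functions $(at)^j/\sqrt{j!}$, $j\le m$, for $t$ uniform on $[-1,1]$. By the
three-term recurrence, the coefficients of the $j$th Legendre polynomial have
absolute sum at most $3^j$. The inverse Gram matrix of $1,t,\dots,t^m$ thus has
trace at most $\sum_{j\le m}(2j+1)9^j\le36^m$. Since also
$a^{2j}/j!\ge(a^2/m)^j\ge u^m$, the smallest eigenvalue of the tensor power is at
least $(u/36)^{ms}\ge\gamma$.

Call a feature {\em rare} if $\nu_j\le2^{-s-1}$. Off the support of $f_j$ we have
$Pf_j=-Qf_j$. If $f_j$ is rare, Markov's inequality then gives
$|Pf_j|\le2^{(s+1)/2}\|Qf_j\|$ outside a set of measure $2^{-s}$. By the Remez
inequality, $\|Pf_j\|_\infty\le12^\ell\|Qf_j\|$, and so
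$\|f_j\|\le2\cdot12^\ell\|Qf_j\|$. Therefore
\begin{equation}\label{eq:leak2}
\|Pf_j\|^2=\inner{Pf_j,f_j}\le\|Pf_j\|_\infty\sqrt{\nu_j}\,\|f_j\|\le2\cdot144^\ell\sqrt{\nu_j}\,\|Qf_j\|^2 .
\end{equation}

Since $N_k\le(2ek/s)^s$, the assumption on $B$ gives $2^{s+1}B'\le n$. Fewer than
$n$ features are thus not rare, and the $n$th eigenvalue of $P\tilde FP$ is at most
the sum of $\|Pf_j\|^2$ over the rare ones. Weyl's inequality, \eqref{eq:leak2},
\eqref{eq:nocancel} for $\tilde F$, and \eqref{eq:Ftail} give
\[
\gamma\le e^k\eta+2\cdot144^\ell\,2^{k/2}\Big(e^k\eta+\Big(\frac e{800}\Big)^\ell u^k\Big).
\]
As $144e/800<1/2$, the term not involving $\eta$ is at most $\gamma/2$. Hence
$\eta\ge(cu)^k$, which completes the proof of Theorem~\ref{thm:main}(b). \qed

\section{Deterministic Features}\label{sec:det}

A Taylor feature is attached to a set of input coordinates, and is active whenever
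all of them are nonzero. We show that every deterministic sparse map has a similar
form on a suitable subset of the coordinates. For a set $S$ of $r$ integers and
$I\subseteq[r]$, let $S_I$ consist of the elements of $S$ whose ranks lie in $I$.

We use Ramsey's theorem and its canonical version \citep{ER50}. The latter states
that for all $r$ and $m$, if $d$ is large enough, then for any function $j$ on the
$r$-subsets of $[d]$ there are an $m$-subset $M$ and a set $I\subseteq[r]$ such
that, for $r$-subsets of $M$, $j(S)=j(S')$ if and only if $S_I=S'_I$.

\begin{lemma}\label{lem:canon}
Let $r,m,B$ be positive integers with $m\ge r$, let $\delta>0$, and let $d$ be
large enough. Suppose that each $r$-subset $S$ of $[d]$ is assigned a vector
$\phi(S)$ with $\|\phi(S)\|_0\le B$ and $\|\phi(S)\|\le2$. Then there are an
$m$-subset $M$, numbers $a_1,\dots,a_B$ with $\sum_ba_b^2\le\max_S\|\phi(S)\|^2$,
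sets $I_1,\dots,I_B\subseteq[r]$, and a relation $\sim$ on $[B]$, such that
\[
K_0(S,S')=\sum_{b\sim b'}a_ba_{b'}\,\mathbf 1[S_{I_b}=S'_{I_{b'}}]
\]
is within $\delta$ of $\inner{\phi(S),\phi(S')}$ for all $r$-subsets $S,S'$ of
$M$. If $I_b=I_{b'}$, then $b\sim b'$ exactly when $b=b'$.
\end{lemma}

\begin{proof}
List $\phi(S)$ as values $a_1(S),\dots,a_B(S)$ at distinct indices
$j_1(S),\dots,j_B(S)$, padding with zeros. Round the values toward zero to
multiples of $\delta/(4B)$. This changes inner products by at most $\delta$. We
now shrink the ground set a bounded number of times.

By Ramsey's theorem, we may assume that each rounded value is a constant $a_b$. By
the canonical theorem, we may assume that $j_b(S)=g_b(S_{I_b})$ for injective
functions $g_b$. Keep only every $r$th element, away from both ends. The discarded
elements suffice to complete any $|I_b|$-subset $A$ of the kept ones to a set $S$
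with $S_{I_b}=A$, so $g_b(A)$ is defined for all such $A$. Apply Ramsey's theorem
again, to subsets of each size up to $2r$. We may then assume that whether
$g_b(A)=g_{b'}(A')$ depends only on $b$, $b'$ and the relative order of the
elements of $A$ and $A'$. Finally, keep only every second element, excluding the
last.

Suppose that $g_b(A)=g_{b'}(A')$ for subsets of what remains, and that
$v\in A\setminus A'$. Replacing $v$ by its successor, discarded in the last step,
preserves the relative order, and hence the equality. This contradicts the
injectivity of $g_b$. By symmetry, $A=A'$. Whether $g_b(A)=g_{b'}(A)$ does not
depend on $A$, and we write $b\sim b'$ if $|I_b|=|I_{b'}|$ and it holds. Thus
$j_b(S)=j_{b'}(S')$ exactly when $b\sim b'$ and $S_{I_b}=S'_{I_{b'}}$. The last
claim holds because the indices $j_b(S)$ are distinct.
\end{proof}

A map of this form must recognize the same coordinates at many different ranks. We
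measure the cost of doing so on inputs made of sliding windows.

Let $k\le s$ and $n=\lfloor s/k\rfloor$, so that $2n\ge s/k$. Identify an
$nk$-subset $S$ of $[d]$ with the input $x=\sqrt{u/n}\,\mathbf 1_S\in\X$. Apply the
lemma with $r=nk$ and $m=4nk$, and split $M$, in order, into sets
$U_1^+,U_1^-,\dots,U_k^+,U_k^-$ of size $2n$. Draw $\xi\in\{\pm1\}^k$ and
$h\in\{0,\dots,n-1\}^k$ uniformly. For each $i$, let $S$ contain the elements of
ranks $h_i+1,\dots,h_i+n$ in $U_i^{\xi_i}$, and let $y=\prod_i\xi_i$. We call the
law of $(x,y)$ the {\em window distribution}. Below, $\E$ averages over two
independent draws, and $\E_0$ does so with $h=h'=0$.

The $i$th window always occupies the $i$th block of $n$ ranks of $S$. Call $b$
{\em full} if $I_b$ meets all $k$ blocks. The expectation of
$yy'\,\mathbf 1[S_{I_b}=S'_{I_{b'}}]$ is a product of one factor per block. The
$i$th factor is zero if $I_b$ or $I_{b'}$ misses that block, since the indicator
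for the block is then constant and $\xi_i\xi_i'$ has mean zero. Otherwise a match
requires $\xi_i=\xi_i'$ and one particular value of $h_i-h_i'$, so the factor lies
in $[0,\frac1{2n}]$. Under $\E_0$, the product is $2^{-k}$ if $I_b=I_{b'}$ and $b$
is full, and zero otherwise. Writing $Z=\sum_{b\text{ full}}a_b^2$, we conclude
that
\begin{equation}\label{eq:window}
\E[yy'K_0]\le\frac1{(2n)^k}\Big(\sum_{b\text{ full}}|a_b|\Big)^2\le BZ\Big(\frac ks\Big)^k,
\qquad \E_0[yy'K_0]=2^{-k}Z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $k>s$, then $\sqrt B\le\sqrt{N_k}\le2^k$, and the claim follows from part (b).
Let $k\le s$. We may take $B$ to be an integer. Suppose that the error is at most
$\delta=\frac14(u/9)^k$. Then the lemma applies, and $|K_0-K|\le2\delta$.

The Gaussian kernel also factors over blocks. Its $i$th factor is
$e^{-u|h_i-h_i'|/n}$ if $\xi_i=\xi_i'$, and $e^{-u}$ otherwise. We have
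$\E|h_i-h_i'|\le n/3$, and $e^{-ut}-e^{-u}\ge u(1-t)/e$ for $t\in[0,1]$. Hence
\[
\E[yy'K]\ge\Big(\frac u{3e}\Big)^k\ge\Big(\frac u9\Big)^k,\qquad
\E_0[yy'K]=\Big(\frac{1-e^{-u}}2\Big)^k\le\Big(\frac u2\Big)^k .
\]
The second part of \eqref{eq:window} now gives $Z\le2u^k$, and the first gives
$\frac12(u/9)^k\le2Bu^k(k/s)^k$. Thus
$B\ge\frac14(s/(9k))^k\ge\frac14(18e)^{-k}N_k$, contrary to the assumption on $B$.
The error therefore exceeds $\delta$, and $\delta\ge C^{-k}t_k$ by \eqref{eq:tk}.
\end{proof}

The dimension which this proof needs is enormous. The result rules out a better
guarantee that is free of $d$, but not one that grows slowly with $d$.

\section{Relationship to SVM Training}\label{sec:svm}

A feature map might give good classifiers without approximating $K$. For a
distribution of labeled examples, let
\[
p^*=\min_f\ \frac\lambda2\|f\|_K^2+\E\big(1-yf(x)\big)_+,\qquad
\tilde p^*=\min_w\ \frac{\tilde\lambda}2\|w\|^2+\E\big(1-y\inner{w,\phi(x)}\big)_+,
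\]
where $\|\cdot\|_K$ is the norm of the Gaussian reproducing kernel Hilbert space.
We normalize so that $\|\phi(x)\|\le1$, and allow $\tilde\lambda$ to differ from
$\lambda$. Up to logarithms, Pegasos \citep{SSS07} reaches constant accuracy in
$1/\tilde\lambda$ steps, so we call $B/\tilde\lambda$ the {\em training cost}. The
next theorem shows that sparser features must be paid for with larger weights.

\begin{theorem}\label{thm:svm}
Let $2k\le n\le s$ and $D=\binom nk$, and draw $x$ from $\mu_n$. Let $\phi$ be a
fixed map with $\|\phi(x)\|\le1$ and at most $B\ge1$ nonzeros on average. Suppose
that for at least half of the $k$-subsets $A$ of $[n]$, some $w_A$ with
$\|w_A\|\le W$ has hinge loss at most $1/2$ on the labels $y=\chi_A$. Then for
every $q\ge2$,
\[
4BW^2\ge\Big(\frac D{144\,q^k}\Big)^{2q/(q+2)} .
\]
\end{theorem}

\begin{proof}
Let $g_A=\inner{w_A,\phi}$. The bound on the loss gives $\E[yg_A]\ge1/2$ and
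$\E(-yg_A)_+\le1/2$. Hence $1/2\le\|g_A\|_1\le\E[yg_A]+1\le3\E[yg_A]$. Rescale
$w_A$ so that $\|g_A\|_1=1$. With $V=2W$, we now have
\[
\inner{g_A,\chi_A}\ge1/3,\qquad\|g_A\|_\infty\le\|w_A\|\le V .
\]
Let $P$ project onto the parities of degree $k$. Since
$\|g_A\|_{q/(q-1)}\le V^{1/q}$, the first inequality of \eqref{eq:hyper} gives
$\|Pg_A\|\le q^{k/2}V^{1/q}$.

Call a feature rare if $\nu_j\le\nu:=\sqrt B/V$. Let $\Pi$ project onto the span of
the $P\phi_j$ over the other features, so that $\mathrm{rank}\,\Pi\le V\sqrt B$.
Then
\[
\inner{g_A,\chi_A}=\inner{Pg_A,\Pi\chi_A}+\sum_{j\text{ rare}}w_{A,j}\inner{(I-\Pi)P\phi_j,\chi_A}.
\]
Sum this over the sets $A$ in the hypothesis. Since
$\sum_A\|\Pi\chi_A\|^2\le\mathrm{rank}\,\Pi$, the first terms total at most
$q^{k/2}V^{1/q}(DV\sqrt B)^{1/2}$. By Cauchy--Schwarz, Bessel's inequality,
\eqref{eq:hyper} and $\sum_j\|\phi_j\|^2\le1$, the second terms total at most
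\[
\sqrt D\,V\Big(\sum_{j\text{ rare}}\|P\phi_j\|^2\Big)^{1/2}
\le\sqrt D\,Vq^{k/2}\nu^{1/2-1/q}\le q^{k/2}V^{1/q}(DV\sqrt B)^{1/2}.
\]
Thus $D/6\le2\sqrt D\,q^{k/2}(V\sqrt B)^{1/2+1/q}$, which rearranges to the claim.
\end{proof}

Say that $(\phi,\tilde\lambda)$ {\em replaces} the Gaussian SVM if
$\E\,\tilde p^*\le p^*+0.1$ for every labeled distribution on $\X$, the expectation
being over the randomness of $\phi$.

\begin{corollary}\label{cor:svm}
Let $\lambda\to0$, $L=\ln\frac1\lambda$ and $\rho\ge L$. If $s/L\to0$, the Gaussian
SVM has a deterministic replacement with training cost $\lambda^{-1-o(1)}$. If
$s/L\to\infty$, the least training cost of a replacement is $\lambda^{-2+o(1)}$.
\end{corollary}

\begin{proof}
If $s/L\to0$, use Theorem~\ref{thm:local} with $\epsilon=\lambda$, and take
$\tilde\lambda=\lambda$. The budget is $\lambda^{-o(1)}$. The optimal weight vector
for $\Psi$ has norm at most $\sqrt{2/\lambda}$, so using it with $\phi$ changes the
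loss by at most $\sqrt\lambda$.

Let $s/L\to\infty$. The upper bound is the standard one for Fourier features. The
optimal $f$ is an average of $\inner{c(\omega),(\cos\inner{\omega,x},\sin\inner{\omega,x})}$
over Gaussian $\omega$, with $\E\|c(\omega)\|^2=\|f\|_K^2\le2/\lambda$. Sampling
$m$ frequencies therefore gives $\E\,\tilde p^*\le p^*+\sqrt{2/(\lambda m)}$ at
$\tilde\lambda=\lambda$, and $m=O(1/\lambda)$ suffices.

For the lower bound, fix $\theta\in(0,1)$, and take $n=\min\{s,\lceil L^2\rceil\}$,
$k=\lfloor\theta L/\ln(n/L)\rfloor$ and $q=L/k$. Then $k=o(L)$, $u=1$ and
$q^k=\lambda^{-o(1)}$, and both $D$ and $(4n/k)^k$ equal $\lambda^{-\theta+o(1)}$.
Each $\chi_A$ of degree $k$ agrees on the support of $\mu_n$ with the function
$\kappa_k^{-1}K\chi_A$, whose squared $K$-norm is $1/\kappa_k$. By
\eqref{eq:kappa}, $p^*=o(1)$ on all these problems, and so eventually
$\E\,\tilde p^*\le1/8$.

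By Markov's inequality, with probability at least $1/2$ we have $\tilde p^*\le1/2$
for at least half of the sets $A$. With probability at least $2/3$, the average
number of nonzeros is at most $3B$. Fix an outcome with both properties, and apply
Theorem~\ref{thm:svm} with $W^2=1/\tilde\lambda$. This gives
$B/\tilde\lambda\ge\lambda^{-2\theta+o(1)}$, and we let $\theta\to1$.
\end{proof}

Theorem~\ref{thm:svm} also bounds actual running times. Consider stochastic
gradient descent on the hinge loss, started at zero with step sizes at most $1$.
It adds a multiple of $y\phi(x)$ only when $y\inner{w,\phi(x)}\le1$, so each step
increases $\|w\|^2$ by at most $3$. After $T$ steps we have $\|w\|^2\le3T$, with or
without shrinkage and averaging. Reaching loss $1/2$ on the problems above thus
requires $BT\ge\lambda^{-2+o(1)}$, whatever the order of the examples.

For deterministic maps in high dimension, the training cost is far larger.

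\begin{theorem}\label{thm:detsvm}
Let $k\le s$, and let $d$ be large enough in terms of $s$, $k$ and $B$. For every
deterministic map with budget $B$ and $\|\phi(x)\|\le1$, there is a labeled
distribution on $\X$ with the following properties. Some $f$ with
$\|f\|_K^2\le(11/u)^k$ has zero hinge loss, while every $w$ with hinge loss at most
$1/2$ satisfies $B\|w\|^2\ge\frac18(s/k)^k$.
\end{theorem}

\begin{proof}
Take the window distribution, with $\delta=(k/s)^k$ in Lemma~\ref{lem:canon}. The
vectors $v_i=(\mathbf 1_{U_i^+}-\mathbf 1_{U_i^-})/\sqrt{nu}$ are orthogonal, with
$\|v_i\|^2=4/u$ and $\inner{v_i,x}=\xi_i$. Thus
$f(x)=e^{(ku-\|x\|^2)/2}\prod_i\inner{v_i,x}$ equals $y$ on the support. In rotated
coordinates $f$ is a multiple of a single Taylor feature, so
$\|f\|_K^2=e^{ku}(4/u)^k\le(11/u)^k$.

On the other hand, $Z\le1$, so \eqref{eq:window} gives
$\|\E[y\phi(x)]\|^2=\E[yy'\tilde K]\le2B(k/s)^k$. Hinge loss at most $1/2$ implies
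$\inner{w,\E[y\phi(x)]}\ge1/2$, and the claim follows by Cauchy--Schwarz.
\end{proof}

Theorem~1 of \citet{CKS11} shows that the Taylor features of degree less than $k$
preserve the SVM objective once $t_k\ll\lambda$. Theorem~\ref{thm:detsvm} is a
converse which holds for all deterministic maps. If $t_k\ge C^k\lambda$, its
distribution has $p^*\le0.1$, and any replacement has training cost at least
$\frac18(s/k)^k$. For $\rho=1$ and $s=1/\lambda$, this is superpolynomial in
$1/\lambda$.

\section{Summary}

We have compared Taylor and Fourier features with all feature maps of the same cost
per example. The best error is the product of their errors, up to the factors in
Theorem~\ref{thm:main}. If the map must be deterministic and its guarantee free of
the dimension, Taylor features are already optimal in the same sense. At arbitrary
bandwidth, the value of explicit features for stochastic SVM training changes from
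a quadratic saving to no polynomial saving as the number of nonzeros passes
$\log\frac1\lambda$.

Some questions remain open. Our constants are large, and they hide the exact
exponent when the number of nonzeros is proportional to the degree. We have not
determined the optimal training cost at every intermediate radius. Finally, the
lower bounds concern a single feature map applied to each example. They do not
cover methods which use different maps for updates and predictions, or which share
arithmetic across a batch of examples.

\end{document}
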